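# The Accuracy of the Maximum Entropy Relaxation Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy relaxation path leads from a prior distribution on a finite set to the empirical distribution of a sample, through exponential tilts of the prior. We determine how accurate the best model on this path can be. With $N$ observations, the path comes within $O((B/N)^{2/3})$, in expected relative entropy, of every tilt whose coefficients have $\ell_1$ norm at most $B$. This holds for every prior and source, improves the known guarantee $B/\sqrt N$, and is optimal among all estimators. We then show that the path gains nothing further from sparsity. If the source is a tilt with $k$ bounded coefficients, the best path model with at most $K$ parameters has worst-case loss of order $k/\sqrt{KN}+(k/N)^{2/3}$, although $k/N$ is attainable up to a logarithm. Finally, we consider weighted constraints. No weights chosen from the prior and $N$ bring the worst-case loss per coefficient below order $N^{-4/5}$. Truncated cube roots of the prior attain this rate, while standard deviation weights are worse than no weights.

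## 1 Introduction

This paper asks how well an unknown distribution $\pi$ on $n$ points can be estimated by the solutions $p(\nu)$ of

$$
\min_{p\in\Delta}\ \sum_{j=1}^n p_j\log\frac{p_j}{u_j}\qquad\text{s.t.}\qquad \|p-q\|_\infty\le 1/\nu . \tag{1}
$$

Here $\Delta$ is the probability simplex, $u$ is a given prior distribution, and $q$ is the empirical distribution of $N$ independent draws from the *source* $\pi$. The *loss* of a solution is the relative entropy $\mathcal L(\nu)=D(\pi\|p(\nu))$.

Problem (1) is dual to $\ell_1$-penalized maximum likelihood over the exponential tilts $u^\alpha_j=u_je^{\alpha_j}/Z$, where $Z$ is the normalizing constant. Dubiner and Singer (2011) and Dubiner, Gavish and Singer (2013) showed how to compute the whole *relaxation path* $\nu\mapsto p(\nu)$. The latter paper selects one model of each size on a validation set, and proposes these models as a good compromise between size and accuracy. It also extends the method to constraints with a priori weights. No selection rule can do better than the best point of the path, so we study that point directly.

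The strongest general guarantee we know for (1) is due to Dudík, Phillips and Schapire (2004, 2007). If $\|q-\pi\|_\infty\le1/\nu$, then $\mathcal L(\nu)\le D(\pi\|u^\alpha)+2\|\alpha\|_1/\nu$ for every $\alpha$. In the worst case the hypothesis forces $\nu=O(\sqrt N)$, which gives excess loss of order $\|\alpha\|_1/\sqrt N$. For least squares, van de Geer and Lederer (2013) and Dalalyan, Hebiri and Lederer (2017) showed that a penalty below the max-norm of the noise can give faster rates. We use this idea, together with the coordinatewise view of soft thresholding of Donoho and Johnstone (1994). Their results do not cover (1), where likelihood ratios are unbounded and normalization couples the coordinates. For estimation in relative entropy without a prior, see Mourtada (2025).

Lower bounds for the entire Lasso path were given by Foygel and Srebro (2011) and by Dalalyan et al. (2017). Zhang, Wainwright and Jordan (2017) proved one that holds for all coordinate weights, and our Theorem 10 follows their order of quantifiers. These constructions choose a strongly correlated design. In (1) the features are the indicators of single points, and only the prior and the source can be chosen.

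The rest of the paper is organized as follows. Sec. 2 describes the solution and proves two estimates for the sampling noise. In Sec. 3 we prove an oracle inequality with rate $(\|\alpha\|_1/N)^{2/3}$ and show that this rate is optimal. In Sec. 4 we determine the worst-case trade-off between size and loss along the path. In Sec. 5 we show that a priori weights improve the loss per nonzero coefficient from $N^{-2/3}$ to $N^{-4/5}$, and no further. Sec. 6 discusses the scope of these results. The analysis of the optimal weights is in Appendix A.

## 2 The Sampled Path: Basic Properties

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $v(S)=\sum_{j\in S}v_j$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. The prior is nonrandom with positive entries, and $N\ge3$. We let $\mathcal T_k(u)$ be the set of tilts $u^\alpha$ with at most $k$ nonzero coefficients, all in $[-1,1]$.

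The sampling noise $\xi=q-\pi$ satisfies $\xi([n])=0$ and $\mathbb E\,\xi(S)^2\le\pi(S)/N$. If $\pi_j=0$ then $\xi_j=0$, and we read $0/0$ as $0$. Nondecreasing functions of distinct coordinates of $q$ have nonpositive covariance (Joag-Dev and Proschan, 1983). A binomial variable $X$ with mean $x$ satisfies $\mathbb E(X-x)^4\le3x^2+x$. When $x\ge1$, it also satisfies $\mathbb E|X-x|^m\le Cx^{m/2}$ for $1\le m\le10$. We often use

$$
(x-b)_+\le x^2/(4b)\qquad(b>0). \tag{2}
$$

Let $d(a,b)=a\log(a/b)-a+b=\int_a^b(1-a/x)\,dx$. Then $d\geq0$ and $D(\pi\|p)=\sum_jd(\pi_j,p_j)$. The integral form gives

$$
d(a,b)\le\frac{(a-b)^2}{2\min(a,b)},\qquad\qquad d(a,b)\ge\frac{y^2}{4a}\quad\text{for }0\le y\le\min(a,|a-b|). \tag{3}
$$

### 2.2 Solution Characterization

We allow the weighted constraints $|p_j-q_j|\le\lambda_j$, with *widths* $\lambda_j=\delta_j/\nu$ and weights $\delta_j>0$. Problem (1) is the case $\delta_j=1$, where we write $\lambda=1/\nu$. Let $\theta_b(x)=\max\{-b,\min\{b,x\}\}$. As shown by Dubiner et al. (2013), the solution is

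$$
p_j=q_j+\theta_{\lambda_j}(tu_j-q_j),\qquad\text{where $t>0$ solves}\quad\sum_j\theta_{\lambda_j}(tu_j-q_j)=0. \tag{4}
$$

Indeed, such a $t$ exists by continuity. The resulting $p$ minimizes $\sum_jd(p_j,tu_j)$ coordinate by coordinate, and on $\Delta$ this sum differs from the objective by a constant. Thus $p_j$ is the point of $[q_j-\lambda_j,q_j+\lambda_j]$ nearest to $tu_j$, and it is positive. The *size* of $p(\nu)$ is the number of binding constraints.

When the source is a tilt $u^\alpha$, we put $r=tZ$, so that $tu_j=re^{-\alpha_j}\pi_j$. Let $A$ be the support of $\alpha$. Replacing $re^{-\alpha_j}$ by $r$ changes only the terms of (4) with $j\in A$. Hence

$$
\Big|\sum_j\theta_{\lambda_j}\big((r-1)\pi_j-\xi_j\big)\Big|\le2\sum_{j\in A}\lambda_j . \tag{5}
$$

### 2.3 Two Noise Estimates

Our widths will be so small that $\pi$ may violate the constraints. Let $w_j$ be the point of $[q_j-\lambda_j,q_j+\lambda_j]$ nearest to $\pi_j$. We measure the violation by

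$$
V_j=\frac{(w_j-\pi_j)^2}{\min(w_j,\pi_j)} .
$$

This quantity bounds both $d(\pi_j,w_j)$ and $(|\xi_j|-\lambda_j)_+^2/\pi_j$.

**Lemma 1.** *Let $x=N\pi_j$ and $\Lambda=N\lambda_j\ge1$. For $m\in\{2,4,8\}$,*

$$
N\,\mathbb EV_j\le C\,x\max(x,1)^{m/2-2}\,\Lambda^{2-m}.
$$

**Proof.** Put $X=Nq_j$ and $\eta=X-x$. Then $V_j=0$ unless $|\eta|>\Lambda$, and always $NV_j\le\eta^2/\min(X+1,x)$.

Suppose $x\ge1$. If $X\ge x/2$, the denominator is at least $x/2$. Otherwise it is at least $1$, and $4\eta^2/x^2\geq1$. Therefore

$$
NV_j\le\big(2\eta^2/x+4\eta^4/x^2\big)\,(|\eta|/\Lambda)^{m-2},
$$

and the binomial moment bounds give the claim.

Suppose $x<1$. Then $|\eta|>\Lambda$ forces $X\ge2$, and $NV_j\le X^m/(x\Lambda^{m-2})$. The claim follows from $\mathbb E[X^m;X\ge2]\le\sum_{i\ge2}i^mx^i/i!\le Cx^2$. ∎

The second estimate controls the effect of the noise on the normalization. For $\sigma=\pm1$ and $0<z\le1/2$, define

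$$
W_\sigma(z)=\sum_j\max\{-\sigma\xi_j-z\pi_j,\ -\lambda_j\}.
$$

**Lemma 2.** *If $Nz\lambda_j\ge1$ for all $j$, then*

$$
\mathbb E\,[W_\sigma(z)_+]\le\frac1{Nz},\qquad\quad\Pr\{W_\sigma(z)\ge0\}\le\frac{11}{Nz\sum_j\min(z\pi_j,\lambda_j)} .
$$

**Proof.** Terms with $\pi_j=0$ vanish. Write any other term as $Y=\max(\eta-a,-b)$, with $\eta=-\sigma\xi_j$, $a=z\pi_j$ and $b=\lambda_j$. We have $\mathbb E\eta^2\le a/(Nz)\le ab$ and $2Y=\eta-a-b+|\eta-a+b|$. The Cauchy–Schwarz inequality, used as in Scarf (1958), gives

$$
\mathbb EY\le\tfrac12\Big(\sqrt{(a+b)^2-3ab}-(a+b)\Big)\le-\frac{3ab}{4(a+b)}\le-\tfrac38\min(a,b).
$$

If $a\le2b$, then $|\mathbb EY|\ge a/4$. Also $\operatorname{Var}Y\le a/(Nz)$, since $Y$ is a 1-Lipschitz function of $\eta$.

If $a>2b$, then $|\mathbb EY|\ge b/2$ and $N\pi_j\ge1$. By (2), $0\le Y+b\le(\eta-a/2)_+\le\eta^2/(2a)$. Hence

$$
\operatorname{Var}Y\le\frac{\mathbb E\eta^4}{4a^2}\le\frac1{(Nz)^2}\le\frac b{Nz}.
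$$

In both cases $\operatorname{Var}Y\le4|\mathbb EY|/(Nz)$. The terms have negative means and nonpositive covariances, so their sum $W$ satisfies $\operatorname{Var}W\le4|\mathbb EW|/(Nz)$. The first claim follows from $W_+\le(W-\mathbb EW)^2/(4|\mathbb EW|)$, and the second from Chebyshev's inequality. ∎

## 3 Loss Along the Relaxation Path

In this section and the next the constraints are unweighted. The following oracle inequality has leading constant one and places no condition on the source, the prior or the dimension.

**Theorem 3.** *For all $u$ and $\pi$, all $\alpha\in\mathbb R^n$ and all $1\le\nu\le N/2$,*

$$
\mathbb E\,\mathcal L(\nu)\le D(\pi\|u^\alpha)+C\left(\frac{\|\alpha\|_1}{\nu}+\frac{\nu^2}{N^2}+\frac{\log N}{N}\right).
$$

**Proof.** We split the excess loss over the level sets of $h_j=\log(u_j^\alpha/p_j)$. For a level $s\ne0$, put

$$
\sigma=\operatorname{sign}s,\qquad z=\tfrac12\min(|s|,1),\qquad S=\{j:\sigma h_j>\sigma s\}.
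$$

Since $\sum_jp_j(e^{h_j}-1)=0$,

$$
\mathcal L(\nu)-D(\pi\|u^\alpha)=\sum_j\int_0^{h_j}(\pi_j-e^sp_j)\,ds=\int_{\mathbb R}J(s)\,ds,\qquad J(s)=\sigma\sum_{j\in S}(\pi_j-e^sp_j).
$$

We have $e^s\ge1/(1-z)$ for $s>0$, and $e^s\le1/(1+z)$ for $s<0$. Thus, for all $a,b\ge0$,

$$
\sigma(a-e^sb)\le2\big(\sigma(a-b)-za\big)_+ . \tag{6}
$$

Let $s_0=-\log(tZ)$, so that $h_j-s_0-\alpha_j=\log(tu_j/p_j)$. By (4),

$$
h_j>s_0+\alpha_j\ \Rightarrow\ p_j=q_j+\lambda,\qquad\quad h_j<s_0+\alpha_j\ \Rightarrow\ p_j=q_j-\lambda. \tag{7}
$$

Call $j$ *exceptional* at level $s$ if $s$ lies in the closed interval between $s_0$ and $s_0+\alpha_j$. These levels have measure $|\alpha_j|$. We treat two ranges of levels.

*Levels with $\sigma s>\sigma s_0$.* If $j\in S$ is not exceptional, then $\sigma h_j>\sigma s>\sigma(s_0+\alpha_j)$, so $p_j=q_j+\sigma\lambda$ by (7). Over all such levels, coordinate $j$ contributes at most

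$$
\int_0^\infty\big(\pi_j-e^s(q_j+\lambda)\big)_+ds+\int_{-\infty}^0\big(e^s(q_j-\lambda)-\pi_j\big)_+ds=d(\pi_j,w_j)\le V_j .
$$

If $j\in S$ is exceptional, then (6) and $|p_j-q_j|\le\lambda$ bound its term by

$$
4\lambda+2(|\xi_j|-\lambda-z\pi_j)_+ .
$$

The second summand has integral at most $4V_j$ over $|s|\le1$. For $|s|>1$ it is at most $\xi_j^2/\pi_j$, by (2). The whole range therefore contributes at most

$$
\sum_j\Big(5V_j+|\alpha_j|\big(4\lambda+\xi_j^2/\pi_j\big)\Big).
$$

By Lemma 1 with $m=4$, the expectation of this sum is at most $C\nu^2/N^2+5\|\alpha\|_1/\nu$.

*Levels strictly between $0$ and $s_0$.* Here we use the complement of $S$. If $j\notin S$ is not exceptional, then $\sigma h_j\le\sigma s<\sigma(s_0+\alpha_j)$, so $p_j=q_j-\sigma\lambda$. Let $\kappa(s)$ be the number of exceptional coordinates. Since $p$ and $q$ have the same sum,

$$
\sigma(q-p)(S)=\sigma(p-q)(S^c)\le-\lambda|S^c|+2\lambda\kappa(s).
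$$

Applying (6) with $a=\pi(S)$ and $b=p(S)$ gives

$$
J(s)\le2\big(-\sigma\xi(S)-z\pi(S)-\lambda|S^c|\big)_++4\lambda\kappa(s)\le2W_\sigma(z)_++4\lambda\kappa(s).
$$

The last term has integral at most $4\|\alpha\|_1/\nu$.

Next we confine these levels to a nonrandom interval. Summing $p_j\le tu_j+(q_j-\lambda)_+$ gives $t\ge\sum_j\min(q_j,\lambda)\ge\lambda$. Also $Z\ge e^{-\|\alpha\|_1}$, so $s_0\le\|\alpha\|_1+\log N$. For $s<0$ we have $J(s)\le e^s$, so the levels below $-\log N$ contribute at most $1/N$. It remains to bound

$$
\int_{-\log N}^{\|\alpha\|_1+\log N}\mathbb E\,[W_\sigma(z)_+]\,ds .
$$

Put $\epsilon=\nu/N\le1/2$. Since $\xi([n])=0$, inequality (2) gives

$$
W_\sigma(z)\le\sum_j\max(-\sigma\xi_j,-\lambda)=\sum_j(\sigma\xi_j-\lambda)_+\le\frac{\|\xi\|_2^2}{4\lambda}.
$$

The integrand is thus at most $\epsilon/4$, and the levels $|s|\le2\epsilon$ contribute at most $\epsilon^2$. At all other levels $z\ge\epsilon$, so Lemma 2 bounds the integrand by $1/(Nz)$. These levels contribute at most $C(\|\alpha\|_1+\log N)/N$. Adding the contributions proves the theorem. ∎

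Balancing the first two error terms gives a rate that no estimator can improve.

**Theorem 4.** *Let $1\le B\le N$ and $\nu=\frac12B^{1/3}N^{2/3}$. For all $u$ and $\pi$,*

$$
\mathbb E\,\mathcal L(\nu)\le\min_{\|\alpha\|_1\le B}D(\pi\|u^\alpha)+C(B/N)^{2/3}.
$$

*Conversely, for a suitable $n$ and uniform $u$, every estimator $\hat p$ has $\mathbb E\,D(\pi\|\hat p)\ge c(B/N)^{2/3}$ for some source $\pi=u^\alpha$ with $\|\alpha\|_1\le B$.*

**Proof.** The first part follows from Theorem 3. For the second we use Assouad's method (see Tsybakov, 2009). Put $M=\lfloor B^{2/3}N^{1/3}\rfloor$, $n=2M$ and $\gamma=\frac13\sqrt{M/N}\le\frac13$. Split $[n]$ into $M$ pairs, and give the members of each pair the probabilities $(1\pm\gamma)/n$ in either order. Each of these $2^M$ sources is a tilt with

$$
\|\alpha\|_1=M\log\frac{1+\gamma}{1-\gamma}\le3M\gamma\le B .
$$

Two sources that differ on one pair have $\ell_1$ distance $2\gamma/M$ and relative entropy at most $3\gamma^2/M=1/(3N)$. By Pinsker's inequality, the laws of their samples are within total variation distance $1/2$. For a uniformly random source, the $\ell_1$ error of $\hat p$ on each pair is therefore at least $\gamma/M$ with probability at least $1/4$. Hence $\mathbb E\|\hat p-\pi\|_1\ge\gamma/4$. Pinsker's and Jensen's inequalities now give $\mathbb E\,D(\pi\|\hat p)\ge\gamma^2/32$. ∎

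## 4 Model Size Along the Relaxation Path

We now suppose that the source lies in $\mathcal T_k(u)$, so that a model with $k$ parameters is exactly correct. Given a budget of $K$ parameters, even an unlimited validation set cannot achieve a loss below

$$
\mathcal L_K^*=\inf\{\mathcal L(\nu):\ \nu>0,\ p(\nu)\text{ has size at most }K\}.
$$

We determine the worst-case order of this quantity. The upper bound needs control of the size.

**Lemma 5.** *If $\pi\in\mathcal T_k(u)$, the size of $p(\nu)$ is at most $5k+5\nu^2\|\xi\|_2^2$.*

**Proof.** Let $F$ be the set of $j$ with $|\xi_j|\le\lambda/2\le|r-1|\pi_j$. The differences

$$
\theta_\lambda\big((r-1)\pi_j-\xi_j\big)-\theta_\lambda(-\xi_j)
$$

are all zero or of the sign of $r-1$, and on $F$ their magnitude is at least $\lambda/2$. Since $\xi([n])=0$,

$$
\Big|\sum_j\theta_\lambda(-\xi_j)\Big|\le\sum_j(|\xi_j|-\lambda)_+\le\frac{\|\xi\|_2^2}{4\lambda}.
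$$

Together with (5), this gives $|F|\le4k+\nu^2\|\xi\|_2^2/2$. A binding coordinate outside $A\cup F$ has $|\xi_j|>\lambda/2$, and there are at most $4\nu^2\|\xi\|_2^2$ such coordinates. ∎

For the lower bounds, consider a set $G$ of coordinates that all have probability $\pi_j=a$, and put $\tau_G=\frac12\sqrt{a/N}$. Call $G$ *spread* if at least $|G|/5$ of its members have $\xi_j\ge\tau_G$ and at least $|G|/5$ have $\xi_j\le-\tau_G$.

**Lemma 6.** *Suppose that $|G|$ and $Na$ exceed a sufficiently large absolute constant. Then $G$ is spread with probability at least $0.99$. If $G$ is spread, every solution with $\lambda_j\le\tau_G/2$ on $G$ has loss at least $c|G|/N$.*

**Proof.** Since $a\le1/|G|$, the Berry–Esseen theorem gives each of the events $\xi_j\ge\tau_G$ and $\xi_j\le-\tau_G$ probability at least $1/4$. Each of the two counts has variance at most $|G|/4$, so Chebyshev's inequality proves the first claim. For the second, at least $|G|/5$ coordinates have $p_j\ge a+\tau_G/2$. By (3), each of them costs at least $1/(64N)$. ∎

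**Theorem 7.** *There is an absolute constant $C_0$ such that the following holds for $k\ge1$, $N\ge C_0k$ and $C_0k\le K\le\infty$. Put*

$$
\rho=\frac{k}{\sqrt{KN}}+\Big(\frac kN\Big)^{2/3}.
$$

*(a) For every $u$ and every $\pi\in\mathcal T_k(u)$, we have $\mathcal L_K^*\le C\rho$ with probability at least $3/4$.*

*(b) There are a prior $u$ on at most $N$ points and a source $\pi\in\mathcal T_k(u)$ for which $\mathcal L_K^*\ge c\rho$ with probability at least $3/4$.*

**Proof.** Let $K_0=\min(K,k^{2/3}N^{1/3})$. Then $\rho\asymp k/\sqrt{K_0N}\ge K_0/N$. By the choice of $C_0$, both $K_0/k$ and $N/K_0$ are as large as we wish.

(a) Take $\nu=\sqrt{K_0N}/10$. By Lemma 5 and Markov's inequality, the size is at most $5k+0.4K_0\le K$ with probability at least $7/8$. Theorem 3 gives $\mathbb E\,\mathcal L(\nu)\le C\rho$, and a second use of Markov's inequality finishes the proof.

(b) Put $M=\lceil6K_0\rceil$ and $y=1/(200\sqrt{MN})$. The source has $k$ pairs of coordinates with probabilities $y$ and $2y$. A set $G$ of $M$ further coordinates shares the remaining mass equally. The prior is obtained by halving the entries $2y$ and normalizing. Thus $\pi\in\mathcal T_k(u)$, and $u$ is constant on $G$ and on each pair. Since $3ky\le1/2$, we have $\tau_G\ge1/(3\sqrt{MN})=200y/3$.

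Call a pair *quiet* if both of its empirical frequencies are at most $\tau_G/2$. By Markov's inequality, a pair fails to be quiet with probability at most $0.09$. So at least half of the pairs are quiet with probability at least $0.82$. With probability at least $3/4$, this happens and $G$ is spread. Assume both, and consider any $\nu$.

Suppose $\lambda\ge\tau_G/2$. On a quiet pair, (4) gives $p_j=\min(tu_j,q_j+\lambda)$, with the same value $tu_j$ for both members. If this value is at most $3y/2$, the member of probability $2y$ has $p_j\le3y/2$. Otherwise the member of probability $y$ has $p_j\ge3y/2$. By (3) the pair costs at least $y/32$, so $\mathcal L(\nu)\ge ky/64\ge c\rho$.

Suppose $\lambda<\tau_G/2$. The value $tu_j$ is constant on $G$, and $G$ is spread. Hence at least $M/5>K_0$ coordinates have $|tu_j-q_j|\ge\tau_G>\lambda$. If $K_0=K$, the model exceeds the budget. Otherwise $K_0=k^{2/3}N^{1/3}$, and Lemma 6 gives $\mathcal L(\nu)\ge cK_0/N\ge c\rho$. ∎

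For example, let the source differ from the prior by one coefficient. Under any fixed budget $K\ge C_0$, the worst-case loss has order $N^{-1/2}$. The best worst-case order on the whole path is $N^{-2/3}$, and reaching it takes order $N^{1/3}$ parameters.

**Comparison with an estimator off the path.** These rates are not forced by the estimation problem. Let $\mathcal F$ be a finite family of distributions, with penalties satisfying $\sum_fe^{-\ell(f)}\le1$. The maximizer of $N\sum_jq_j\log f_j-2\ell(f)$ has expected squared Hellinger distance from $\pi$ at most

$$
\min_{f\in\mathcal F}\big\{D(\pi\|f)+2\ell(f)/N\big\}
$$

(Barron and Cover, 1991; for this form see Kolaczyk and Nowak, 2004). Take the tilts with coefficients in $N^{-1}\mathbb Z\cap[-1,1]$, and charge $(i+1)\log(4nN)$ for $i$ nonzero coefficients. Rounding the coefficients of the source costs at most $2/N$. All likelihood ratios are at most $e^4$, so relative entropy and squared Hellinger distance are comparable. This estimator therefore has expected loss at most $Ck\log(nN)/N$ on $\mathcal T_k(u)$, for every $k\ge1$.

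## 5 Coordinate-Weighted Relaxation

In the example of Theorem 7, one width must serve coordinates with very different noise levels. It is natural to try the weighted constraints $|p_j-q_j|\le\delta_j/\nu$. In this section $\mathcal L(\nu)$ refers to the weighted path.

### 5.1 A Lower Bound for Arbitrary Weights

Weights face a second obstacle, which comes from normalization. Wide constraints allow the solution to withhold mass from frequent coordinates, and that mass must then be placed on rare ones.

**Lemma 8.** *Partition $[n]$ into $H$ and $G$, with $u$ constant on $G$. Let $\pi$ be the tilt with coefficient $\log2$ on $H$ and $0$ on $G$. Suppose that $G$ is spread, that $N\pi_j\ge1$ on $G$, and that $q_j\ge7\pi_j/8$ on $H$. If*

$$
2|\xi(G)|\le y\le\min\Big\{\pi(G),\ \sum_{j\in H}\min(\lambda_j,\pi_j/8)\Big\},
$$

*then the loss is at least $c\min\{|G|/N,\ y^2/\pi(G)\}$.*

**Proof.** We have $tu_j=r\pi_j$ on $G$ and $tu_j=r\pi_j/2$ on $H$.

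If $r\ge3/2$, each $j\in G$ with $\xi_j\ge\tau_G$ has $p_j\ge\min(q_j,tu_j)\ge\pi_j+\tau_G$. By (3), the loss is at least $c|G|/N$.

If $r<3/2$, then $q_j-tu_j\ge\pi_j/8$ on $H$. By (4), $p(H)\le q(H)-y$, and so $p(G)\ge\pi(G)+y/2$. By the log-sum inequality and (3), the loss is at least $d(\pi(G),p(G))\ge y^2/(16\pi(G))$. ∎

The usual choice makes each width proportional to the standard deviation of its feature (Dudík et al., 2007; Bertin, Le Pennec and Rivoirard, 2011). In the worst case this is inferior to equal widths, even if the standard deviations are known exactly.

**Proposition 9.** *For large $N$ there are $u$ and $\pi\in\mathcal T_2(u)$ with the following property. For $\delta_j=\sqrt{u_j}$, and also for $\delta_j=\sqrt{\pi_j(1-\pi_j)}$, we have $\inf_\nu\mathcal L(\nu)\ge cN^{-1/2}$ with probability at least $3/4$.*

**Proof.** Let $G$ consist of $\lceil\sqrt N\rceil$ coordinates with $u_j=C_1/N$, where $C_1$ is a large absolute constant. Let $H$ consist of two coordinates sharing the remaining mass equally, and take $\pi$ as in Lemma 8. Then $\pi(G)\asymp N^{-1/2}$ and $\tau_G\asymp1/N$. By Lemma 6 and Chebyshev's inequality, with probability at least $3/4$ the set $G$ is spread, $|\xi(G)|\le N^{-2/3}$, and $q_j\ge7\pi_j/8$ on $H$.

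Consider any $\nu$. If the common width on $G$ is at most $\tau_G/2$, apply Lemma 6. Otherwise the widths on $H$ are at least $cN^{-1/2}$, and Lemma 8 applies with $y\asymp N^{-1/2}$. ∎

Together, the two obstacles limit every choice of weights.

**Theorem 10.** *For large $N$ there is a prior $u$ on $O(N^{2/5})$ points with the following property. For every $\delta\in(0,\infty)^n$ there are $k\ge1$ and $\pi\in\mathcal T_k(u)$ such that, with probability at least $3/4$,*

$$
\inf_{\nu>0}\mathcal L(\nu)\ge c\,kN^{-4/5}.
$$

**Proof.** Put $R=N^{1/5}$. Let $G$ consist of $2\lceil R^2\rceil$ coordinates with $u_j=R^{-4}$. Let $H$ consist of $2\lceil R\rceil$ coordinates sharing the remaining mass equally.

Let $\delta_G$ be a median of the weights on $G$. Split $G$ into equal halves $G^-$ and $G^+$, whose weights are at most and at least $\delta_G$, respectively. Define $\delta_H$, $H^-$ and $H^+$ in the same way.

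*Case 1: $\delta_H\le R\,\delta_G$.* Choose distinct $i,i'\in G^+$. Let $\pi$ have the single coefficient $\alpha_i=\log2$, so that $k=1$. Then $\pi_i=2\pi_{i'}\asymp R^{-4}$ and $\tau_H\asymp R^{-3}$. By Lemma 6 and Chebyshev's inequality, with probability at least $3/4$ the set $H^-$ is spread and $|\xi_i|,|\xi_{i'}|\le R^{-17/4}$.

Consider any $\nu$. If $\delta_H/\nu\le\tau_H/2$, Lemma 6 applied to $H^-$ gives a loss of at least $cR/N=cR^{-4}$. Otherwise $\lambda_i,\lambda_{i'}\ge\delta_H/(R\nu)\ge cR^{-4}$. If the common value $tu_i=tu_{i'}$ is at most $3\pi_{i'}/2$, then

$$
p_i\le\max(tu_i,\,q_i-\lambda_i)\le\pi_i-cR^{-4}.
$$

If it is larger, then

$$
p_{i'}\ge\min(tu_{i'},\,q_{i'}+\lambda_{i'})\ge\pi_{i'}+cR^{-4}.
$$

By (3), the loss is again at least $cR^{-4}=ckN^{-4/5}$.

*Case 2: $\delta_H>R\,\delta_G$.* Take $\pi$ as in Lemma 8, so that $k=|H|\asymp R$ and $kN^{-4/5}\asymp R^{-3}$. Now $\pi(G)\asymp R^{-2}$ and $\tau_G\asymp R^{-9/2}$. By Lemma 6, Chebyshev's inequality and a union bound, the following hold together with probability at least $3/4$: both $G$ and $G^-$ are spread, $|\xi(G)|\le R^{-3}$, and $q_j\ge7\pi_j/8$ on $H$.

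Consider any $\nu$. If $\delta_G/\nu\le\tau_G/2$, Lemma 6 applied to $G^-$ gives a loss of at least $cR^2/N=cR^{-3}$. Otherwise $\lambda_j\ge cR^{-7/2}$ on $H^+$, so Lemma 8 applies with $y\asymp R^{-5/2}$. Both terms of its bound have order $R^{-3}$. ∎

### 5.2 Cube-Root Weights

The two cases above meet when a ratio of order $R^3$ between prior probabilities corresponds to a ratio $R$ between weights. This suggests taking cube roots between the two probability scales of the example. The resulting weights attain the bound of Theorem 10 for every prior.

**Theorem 11.** *Let $N$ exceed a sufficiently large absolute constant. For any prior $u$, put*

$$
\delta_j=\Big(\min\big\{\max\{u_j,\,N^{-4/5}\},\ N^{-1/5}\big\}\Big)^{1/3}.
$$

*For every $k\ge1$ there is a value $\nu$, depending only on $u$, $k$ and $N$, such that for every $\pi\in\mathcal T_k(u)$ we have $\mathcal L(\nu)\le CkN^{-4/5}$ with probability at least $3/4$.*

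The proof is in Appendix A. The weighted path can be computed by the tracking algorithm of Dubiner et al. (2013, Sec. 8).

The table collects our results on the loss per nonzero coefficient, in the worst case over $u$, $k$ and $\pi\in\mathcal T_k(u)$. Each path is evaluated at its best point.

| Estimator | Order of worst-case loss divided by $k$ |
|---|---|
| Path with standard deviation weights | at least $N^{-1/2}$ |
| Unweighted path | $N^{-2/3}$ |
| Path with the best a priori weights | $N^{-4/5}$ |
| Penalized search over sparse tilts | at most $\log(nN)/N$ |

## 6 Scope and Extensions

**Other ways to choose weights.** Theorem 10 concerns a single path, whose weights may depend on the prior and the sample size. It does not cover weights that depend on the sample or on $k$, or selection among several weighted paths. Reaching a loss near $k/N$ for all $k$ with weighted paths therefore requires one of these devices.

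**N-gram models.** In the n-gram construction of Dubiner et al. (2013), each context solves an instance of (1) under a parameter budget. Theorem 7 describes one such instance in the worst case, and does not conflict with good performance on particular corpora. In their construction the prior of a context is itself estimated from overlapping data. Our upper bounds assume a fixed prior, and we leave their extension to that setting open.

## Appendix A. Analysis of the Cube-Root Weights

We prove Theorem 11. It is convenient to work with counts. Put

$$
v_j=Nu_j,\qquad\bar v_j=\max(v_j,1),\qquad x_j=N\pi_j,\qquad\eta_j=N\xi_j,\qquad\Lambda_j=N\lambda_j .
$$

Since $\pi\in\mathcal T_k(u)$, we have $v_j/8\le x_j\le8v_j$. With $R=N^{1/5}$, the weights are proportional to $f(v_j)$, where

$$
f(v)=\min\{\max\{v,R\},R^4\}^{1/3}.
$$

The function $f$ is nondecreasing, $f(v)/v^{1/3}$ is nonincreasing, and $\max f/\min f=R$.

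**Choice of the relaxation parameter.** Let $L=64kR$, and let $y$ be the smallest number $y\ge1$ with

$$
\sum_j\min(v_j/y,\,1)\le L. \tag{8}
$$

The left side is at most $N/y$, so $y\le R^4$. Equality holds in (8) if $y>1$. Put $H=\{j:v_j>y\}$ and $T=[n]\setminus H$, so that $|H|\le L$ and $v(T)\le Ly$. Choose $\nu$ so that

$$
\Lambda_j=b\sqrt y\,f(v_j)/f(y),
$$

where $b\ge5$ is an absolute constant fixed below. Until then, $C$ does not depend on $b$. We assume $N\ge2b$.

The properties of $f$, together with $f(v_j)=f(\bar v_j)$, give

$$
b\sqrt y\le\Lambda_j\le b\sqrt{v_j}\quad(j\in H),\qquad\quad\Lambda_j\ge b\,y^{1/6}\bar v_j^{1/3}\ge b\max(1,\,v_j/\sqrt y)\quad(j\in T). \tag{9}
$$

Moreover, for all $j$,

$$
\Lambda_j\le bR\sqrt y,\qquad\quad\min(v_j,\,\Lambda_j^2/v_j)\le b^2R. \tag{10}
$$

The second bound in (10) is clear if $v_j\le R$ or $j\in H$. In the remaining case $R<v_j\le y\le R^4$, and $\Lambda_j^2/v_j=b^2(y/v_j)^{1/3}\le b^2R$.

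**A coarse bound on the normalization.** Recall that $tu_j=re^{-\alpha_j}\pi_j$. If $r\ge5$, then $tu_j\ge3\pi_j/2$ for all $j$, and (4) gives

$$
0\ge\sum_j\min(\pi_j/2-\xi_j,\ \lambda_j)=-W_{-1}(1/2).
$$

If $r\le1/6$, then $tu_j\le\pi_j/2$ for all $j$, and (4) gives $W_{+1}(1/2)\ge0$ in the same way. By (9) all widths are at least $b/N$, so $\sum_j\min(\pi_j/2,\lambda_j)\ge b/N$. Lemma 2 shows that

$$
1/6<r<5 \tag{11}
$$

with probability at least $1-44/b$.

**A fine bound on the normalization.** Put $z=b/\sqrt y$. We claim that

$$
|r-1|<z \tag{12}
$$

with probability at least $1-C/b$. For $y=1$ this follows from (11). Let $y>1$, and suppose that $\sigma(r-1)\ge z$ for some sign $\sigma$. The capping functions $\theta$ are odd and nondecreasing, so (5) and (10) imply

$$
\sum_j\min(zx_j-\sigma\eta_j,\ \Lambda_j)\le2kbR\sqrt y=bL\sqrt y/32. \tag{13}
$$

Put $g_j=\frac12\min(zx_j,\Lambda_j)$. For $j\in H$ we use $|\eta_j|\le zx_j/2+\eta_j^2/(2zx_j)$ to obtain

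$$
\min(zx_j-\sigma\eta_j,\ \Lambda_j)\ge g_j-\frac{\eta_j^2}{2zx_j}.
$$

For $j\in T$ we keep the linear term:

$$
\min(zx_j-\sigma\eta_j,\ \Lambda_j)=-\sigma\eta_j+\min(zx_j,\ \Lambda_j+\sigma\eta_j)\ge g_j-\sigma\eta_j-(|\eta_j|-\Lambda_j/2)_+ .
$$

By (9), $g_j\ge\frac1{16}b\sqrt y\min(v_j/y,1)$. Equality in (8) then gives $\sum_jg_j\ge bL\sqrt y/16$. Hence (13) forces $U\ge bL\sqrt y/32$, where

$$
U=\sum_{j\in H}\frac{\eta_j^2}{2zx_j}+|\eta(T)|+\sum_{j\in T}(|\eta_j|-\Lambda_j/2)_+ .
$$

By (9), a term of the last sum has expectation at most

$$
8\,\mathbb E\eta_j^4/\Lambda_j^3\le Cv_j\bar v_j/\Lambda_j^3\le Cv_j/\sqrt y .
$$

Therefore $\mathbb EU\le L/(2z)+\sqrt{8Ly}+CL\sqrt y\le CL\sqrt y$, and Markov's inequality proves the claim. We now fix $b$ so that (11) and (12) hold together with probability at least $7/8$.

**The loss.** Assume (11) and (12). If the constraint interval of coordinate $j$ misses the segment between $\pi_j$ and $tu_j$, then $p_j=w_j$. Otherwise $p_j$ lies on that segment, and (11) gives $p_j\ge c\pi_j$. In either case $|p_j-\pi_j|\le|\xi_j|+\lambda_j$. By (3),

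$$
Nd(\pi_j,p_j)\le NV_j+C\min\Big\{(re^{-\alpha_j}-1)^2x_j,\ \ \frac{\eta_j^2+\Lambda_j^2}{x_j}\Big\}. \tag{14}
$$

We bound the minimum in (14) on three sets of coordinates:

- On the support $A$ of $\alpha$, it is at most $CR+\eta_j^2/x_j$, by (10) and (11).
- On $H\setminus A$, it is at most $C+\eta_j^2/x_j$, by (9).
- On $T\setminus A$, it is at most $Cv_j/y$, by (12).

For the first term of (14), Lemma 1 with $m=2$ gives $N\,\mathbb EV_j\le C$ on $H$. On $T$, Lemma 1 with $m=8$ and (9) give

$$
N\,\mathbb EV_j\le Cv_j\bar v_j^2/\Lambda_j^6\le Cv_j/y .
$$

Summing over $j$, we find that on our event $N\mathcal L(\nu)$ is bounded by a nonnegative random variable of mean at most

$$
C\big(kR+|H|+v(T)/y\big)\le CkR .
$$

By Markov's inequality, $\mathcal L(\nu)\le CkR/N=CkN^{-4/5}$ with probability at least $3/4$. ∎
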